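\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ccr}{\mathfrak r}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Sparse Robust Portfolio Selection on Estimated Means:\\ A Fixed-Parameter Branch-and-Bound Algorithm with Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the expected complexity of $\ell_0$-penalized robust mean--variance portfolio selection when the covariance matrix has $m$ factors and the mean vector is a Gaussian sample mean. A deterministic branch-and-bound method finds a global minimizer after solving $N^{O(1)}e^{O(m(1+\tau^2))}$ convex programs in expectation. Here $N$ is the number of assets, and $\tau$ bounds the $t$-statistic that the penalty demands of an asset. The exponent of $N$ is an absolute constant. The factor loadings, the true means, the condition number and the uncertainty radius are arbitrary, and the only randomness is the estimation error. Under the gap exponential time hypothesis, the exponent $m\tau^2$ is optimal up to a constant factor for every sufficiently large $\tau$.

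\medskip
\noindent\textbf{Keywords:} Mean-variance portfolio, robust optimization, sparsity, factor model, Branch-and-Bound, smoothed analysis

\medskip
\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 90C11, 91G10, 90C57, 90C60, 68Q27
\end{abstract}

\section{Introduction}
Two standard modifications of the model of Markowitz \cite{Mar} are to protect against errors in the estimated mean \cite{GI,Pin} and to charge for each asset held \cite{SAP}. Akkaya, Yayla, \c{S}en and P{\i}nar \cite{AYSP} combine an ellipsoidal uncertainty set with an $\ell_0$-penalty. They show that every support gives a local minimizer, and they search the supports by branch-and-bound. On large universes they first discard assets heuristically, which costs between $6\%$ and $24\%$ of the objective on their S\&P~500 instances. This leaves the question of when the problem can be solved exactly at scale.

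The covariance matrices used for large universes are typically diagonal plus rank $m$. For such matrices the perspective relaxation \cite{FG} works well in practice \cite{BC,Wada}, and it can be rounded at the cost of about $m$ additional assets \cite{AdE,YL}. Exact optimization is harder. Sparse ridge regression is NP-hard already at rank two \cite{YL}, and equally weighted selection is NP-hard with one factor \cite{Gon}. Recent exact results under margin conditions or random data \cite{BFGK,FaG} concern Hessians with a sparse pattern, whereas a factor covariance is dense.

Our starting point is that the ellipsoid in \cite{AYSP} is a confidence region for a sample mean. The model therefore presupposes that its input has been perturbed by Gaussian noise. Randomness is known to help in integer \emph{linear} programming. Beier and V\"ocking \cite{BV} turn pseudo-polynomial algorithms into smoothed polynomial ones. Branch-and-bound solves fully random binary programs with a fixed number of constraints in polynomial time \cite{DDM,BDHT}, with an exponent that grows with that number. For portfolios, however, a bound of the form $N^{O(m)}$ would say little, and the loadings cannot be treated as random.

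We show that the estimation error alone removes $m$ from the exponent of $N$. We are not aware of an earlier exact algorithm with this property. The main contributions are as follows.
\begin{itemize}
\item Both formulations of \cite{AYSP} are solved exactly with expected work
\[
N^{O(1)}\exp\bigl(O(m(1+\tau^2))\bigr),
\]
where $\tau$ measures the penalty in units of the estimation error (Theorem~\ref{thm:main}). For bounded $\tau$, this is polynomial for up to $O(\log N)$ factors.
\item The exponent $m\tau^2$ cannot be improved by more than a constant factor, unless the gap exponential time hypothesis fails (Theorem~\ref{thm:lower}).
\item The upper bound also holds for penalized best subset regression whose Gram matrix is diagonal plus rank $m$, with arbitrary true coefficients (Remark~\ref{rem:aic}).
\end{itemize}
The algorithm branches on the assets in an order that makes the integrality gap fall as fast as the number of borderline assets grows. A shattering argument then shows that few nodes can lie within this gap of the optimum.

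Section~\ref{sec:def} states the problems and an auxiliary problem. Section~\ref{sec:Q} constructs the branching order, and Section~\ref{sec:bnb} bounds the size of the tree. Section~\ref{sec:P} returns to the robust problems, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:end} concludes.

\section{Problem Definition and Notation}\label{sec:def}
Let $\II_N=\{1,\dots,N\}$ with $N\ge2$. We identify a support $\omega\subseteq\II_N$ with its indicator vector. We write $\norm{x}$ for the Euclidean norm, $\norm{x}_M^2=x^\top Mx$, and $u_+=\max\{u,0\}$. The letter $C$ denotes absolute constants that may change from line to line. The \emph{work} of an algorithm is the number of polynomial-size convex programs that it solves, and the evaluation of a support counts as one program. We take these programs to be solved exactly.

Let $\ccr$ be the estimated excess return vector, and let $\beta,\gamma,\bar\ccr,T>0$. The two problems of \cite{AYSP} are
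\begin{align}
&\min_x\; x^\top Dx+\beta\norm{x}_0 &&\text{s.t.}\quad \ccr^\top x-\gamma\norm{x}_D\ge\bar\ccr,\tag{$\mathcal P^1$}\label{P1}\\
&\min_x\; \gamma\norm{x}_D-\ccr^\top x+\beta\norm{x}_0 &&\text{s.t.}\quad \norm{x}_D\le T.\tag{$\mathcal P^2$}\label{P2}
\end{align}

\begin{assumption}\label{ass}
The covariance matrix is given as $D=\Psi+VV^\top$, where $\Psi$ is positive diagonal and $V\in\RR^{N\times m}$, $m\ge1$. The estimate $\ccr$ has law $\mathcal N(\ccr^0,D/n)$, where $n$ is the sample size and $\ccr^0\in\RR^N$ is unknown.
\end{assumption}

Put $y=\sqrt n\,\Psi^{-1/2}\ccr$ and $B=\Psi^{-1/2}V$, and let $b_i^\top$ be the rows of $B$. Then $y=\EE y+B\eta+\xi$ with independent standard Gaussian vectors $\eta$ and $\xi$. Conditionally on $\eta$, we thus have $y\sim\mathcal N(\mu,\mathbf I)$ for some $\mu$.

Define the residuals $a_i(f)=y_i-b_i^\top f$ for $f\in\RR^m$. For $z\in[0,1]^N$, let $M_z=\mathbf I+\sum_iz_ib_ib_i^\top$ and
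\begin{equation}\label{eq:h}
h(z)=\min_f\Bigl\{\norm f^2+\sum_iz_ia_i(f)^2\Bigr\}
=\max_x\Bigl\{2y^\top x-\norm{B^\top x}^2-\sum_i\frac{x_i^2}{z_i}\Bigr\},
\end{equation}
where $x_i=0$ if $z_i=0$. The optimizers are $f_z=M_z^{-1}\sum_iz_iy_ib_i$ and $x_i=z_ia_i(f_z)$. We call this $x$ the \emph{portfolio} of $z$. The function $h$ is concave and nondecreasing, with $\partial_ih(z)=a_i(f_z)^2$. Completing the square gives, for every $f$,
\begin{equation}\label{eq:square}
h(z)=\norm f^2+\sum_iz_ia_i(f)^2-\norm{f-f_z}_{M_z}^2 .
\end{equation}

For a support, $h(\omega)=nH_\omega^2$, where $H_\omega^2=\ccr_\omega^\top D_\omega^{-1}\ccr_\omega$. Without the penalty, the optimal values of \eqref{P1} and \eqref{P2} on $\omega$ are $\bar\ccr^2/(H_\omega-\gamma)_+^2$ and $-T(H_\omega-\gamma)_+$, and they are attained at multiples of $D_\omega^{-1}\ccr_\omega$ \cite{Pin,AYSP}. Both problems therefore reduce to
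\begin{equation}\label{eq:Phi}
\max_{\omega\subseteq\II_N}\;\Phi(h(\omega))-|\omega|,\qquad
\Phi(h)=\begin{cases}-\dfrac{n\bar\ccr^2}{\beta(\sqrt h-\gamma\sqrt n)_+^2}&\text{for \eqref{P1}},\\[3mm]
\dfrac{T\sqrt h}{\beta\sqrt n}&\text{for \eqref{P2}}.\end{cases}
\end{equation}
For \eqref{P2}, one compares the result with $x=0$ at the end.

Let $z^0$ maximize the concave function $\Phi(h(z))-\one^\top z$ over $[0,1]^N$. Write $h_0=h(z^0)=nH_0^2$ and define the \emph{implied threshold} $\hat\tau$ by
\[
\hat\tau^2=\frac{h_0}{|\Phi(h_0)|}=\begin{cases}n\beta H_0^2(H_0-\gamma)^2/\bar\ccr^2&\text{for \eqref{P1}},\\ n\beta H_0/T&\text{for \eqref{P2}}.\end{cases}
\]
We set $\hat\tau=0$ if \eqref{P1} is infeasible, which is detected by evaluating $h(\one)$.

\begin{remark}\label{rem:kkt}
Let $\theta_0^2=1/\Phi'(h_0)$. Differentiation shows that $\theta_0^2\le2\hat\tau^2$. By the optimality conditions, $z^0$ also maximizes $h(z)-\theta_0^2\one^\top z$. Thus $z_i^0=1$ if $|a_i(f_{z^0})|>\theta_0$, and $z_i^0=0$ if $|a_i(f_{z^0})|<\theta_0$. The residual is a factor-adjusted $t$-statistic, which explains the name. For the parameters of the S\&P~500 runs of \eqref{P2} in \cite{AYSP}, the formula gives $\hat\tau^2\le4.3H_0$, where $H_0$ is a daily Sharpe ratio.
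\end{remark}

Most of the analysis concerns an auxiliary problem. Fix $k\in\{0,\dots,N\}$ and $0<s\le t\le32s$, independently of $y$. Let $c(u)=\max\{s^2(u-k),\,t^2(u-k)\}$ and $W(z)=h(z)-c(\one^\top z)$, and consider
\begin{equation}\tag{$\mathcal Q$}\label{Q}
W^*=\max_{\omega\subseteq\II_N}W(\omega).
\end{equation}
In Sections~\ref{sec:Q} and~\ref{sec:bnb} we write $\kappa=1+t^2$ and $p=m\kappa$.

\section{Analysis of \texorpdfstring{\eqref{Q}}{Q}}\label{sec:Q}
The results of this section hold for every $y$.

\subsection{The Relaxation and Its Dual}
We begin with the usual Shapley--Folkman argument; compare \cite{AdE,YL}.

\begin{lemma}\label{lem:vertex}
For every $z\in[0,1]^N$ there is $z'\in[0,1]^N$ that has at most $m+1$ fractional entries, agrees with $z$ wherever $z$ is binary, and satisfies $\one^\top z'=\one^\top z$ and $h(z')\ge h(z)$. Its support $\omega$ satisfies $h(\omega)\ge h(z)$ and $|\omega|\le\one^\top z+2m$.
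\end{lemma}
\begin{proof}
Let $a_i=a_i(f_z)$. Keep the binary entries and the $m+1$ quantities $\sum_iz_ia_ib_i$ and $\sum_iz_i$ fixed. Take a vertex $z'$ of the resulting polytope that maximizes $\sum_iz_i'a_i^2$. The stationarity equation $f_z=\sum_iz_i'a_ib_i$ still holds, so $f_{z'}=f_z$ and $h(z')\ge h(z)$.
\end{proof}

For $\theta\in[s,t]$, define
\[
U(f,\theta)=\norm f^2+k\theta^2+\sum_i(a_i(f)^2-\theta^2)_+ .
\]
By \eqref{eq:square} and $c(u)\ge\theta^2(u-k)$,
\begin{equation}\label{eq:slack}
U(f,\theta)-W(z)\ge\norm{f-f_z}_{M_z}^2+\sum_i(1-z_i)(a_i(f)^2-\theta^2)_++\sum_iz_i(\theta^2-a_i(f)^2)_+ .
\end{equation}
The minimax theorem gives $\min U=\max_zW(z)$, and this is at most $W^*+2mt^2$ by Lemma~\ref{lem:vertex}. Restrict $\theta^2$ to the values $s^2+j(t^2-s^2)/N$ with $0\le j\le N$. Let $(f^*,\theta)$ minimize $U$ under this restriction, with ties broken by the smallest $\theta$. Since $U$ is $N$-Lipschitz in $\theta^2$,
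\begin{equation}\label{eq:root}
U^*:=U(f^*,\theta)\le W^*+3mt^2 .
\end{equation}
The assets that pass the threshold with a margin form the set
\[
R=\{i:a_i(f^*)^2\ge\theta^2+1\}.
\]

\subsection{Levels of the Assets}
We rank the assets by how hard they are to hedge with the members of $R$. The ranking must tolerate the loss of some members, so we use the leverage-reducing weights of Cohen et al.\ \cite{Coh}.

For $A\subseteq\II_N$ and $L\ge1$, call $w\in[0,1]^N$ \emph{$(A,L)$-admissible} if it is supported on $A$ and $w_ib_ib_i^\top\preceq M_w/L$ for all $i$. The coordinatewise maximum of two admissible vectors is admissible. Hence there is a greatest one, and a semidefinite program finds it by maximizing $\one^\top w$. With this $w$, set
\[
J_L(A)=\{i\in\II_N:b_i^\top M_w^{-1}b_i>1/L\}.
\]
Throughout, $L$ is a power of two. By convention, $J_{1/2}(A)=\emptyset$, and $J_L(A)=\II_N$ for $L\ge N$. The set $J_L(A)$ \emph{grows when $L$ increases or $A$ shrinks}. The \emph{level} $\ell_A(i)$ is the least $L$ with $i\in J_L(A)$.

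\begin{lemma}\label{lem:size}
If $i\in J_L(X\setminus\{i\})$ for every $i\in X$, then $|X|\le2mL$.
\end{lemma}
\begin{proof}
We may assume $L<N$. Let $w$ be the greatest $(X,2L)$-admissible vector. Suppose $w_ib_i^\top M_w^{-1}b_i<1/(2L)$ for some $i\in X$. Then $w_i=1$ by maximality, and $M_w-b_ib_i^\top\succeq M_w/2$. Setting $w_i=0$ therefore gives an $(X\setminus\{i\},L)$-admissible vector $w'$ with $b_i^\top M_{w'}^{-1}b_i<1/L$. This contradicts the hypothesis. Hence $|X|/(2L)\le\sum_iw_ib_i^\top M_w^{-1}b_i\le m$.
\end{proof}

The next lemma is a sampling bound in the spirit of Clarkson and Shor \cite{CS}. Its proof uses the set-pair argument of F\"uredi and Tuza \cite{FT}.

\begin{lemma}\label{lem:sample}
Let $Z$ be a uniformly random subset of $A$, and let $n_L=|J_L(Z)\cap(A\setminus Z)|$. Then $\EE e^{n_L/3}\le e^{3mL}$.
\end{lemma}
\begin{proof}
Fix $A'\subseteq A$ and $d\ge1$, and consider the $d$-element sets $I\subseteq A'$ with $I\subseteq J_L(A'\setminus I)$. For each of them, choose a minimal set $X_I\subseteq A'\setminus I$ that meets all the others. By minimality, each $i\in X_I$ is the only element of $X_I$ in some other set $I'$. Thus $i\in J_L(A'\setminus I')\subseteq J_L(X_I\setminus\{i\})$, and Lemma~\ref{lem:size} gives $|X_I|\le2mL$. Moreover, $I\cap X_{I'}=\emptyset$ if and only if $I=I'$. By the theorem of Bollob\'as \cite{Bol}, a system of set pairs with these properties has at most $\binom{2mL+d}{d}$ members.

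Apply this with $A'=Z\cup I$ to count the pairs $(Z,I)$. We get $\EE\binom{n_L}d\le\binom{2mL+d}d$. Multiplying by $2^{-d}$ and summing over $d\ge0$ yields $\EE(3/2)^{n_L}\le2^{2mL+1}$, which implies the claim.
\end{proof}

\subsection{Rounding}
Once the assets of level at most $L$ are fixed, the integrality gap is of order $1/L$. Define
\[
\epsilon_L=t^2\min\{2m,\;62p/L\}.
\]

\begin{proposition}\label{prop:gap}
Let $z$ be binary on a set $Q\supseteq J_L(R)$, and suppose $W(z)\ge W^*$. Then some support $\omega$ agrees with $z$ on $Q$ and satisfies $W(\omega)\ge W(z)-\epsilon_L$. In particular, every $z$ that is binary on $J_L(R)$ satisfies $W(z)\le W^*+\epsilon_L$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:vertex} gives the bound $2mt^2$, so assume $1\le L<N$. By the same lemma, we may assume that $z$ maximizes $W$ given its entries on $Q$, and that its set $F$ of fractional entries has size at most $m+1$. Let $a_i=a_i(f_z)$. By optimality there is a subgradient $\vartheta^2\le t^2$ of $c$ at $\one^\top z$ with $a_i^2=\vartheta^2$ on $F$.

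Let $S=\{i:z_i=1\}$. By \eqref{eq:slack} and \eqref{eq:root}, $|R\setminus S|\le3mt^2+m+1\le3p$. Let $w$ be the greatest $(R,L)$-admissible vector. Then $M_S\succeq M_w-\Delta$, where $\Delta=\sum_{i\in R\setminus S}w_ib_ib_i^\top$ and $\tr(M_w^{-1}\Delta)\le3p/L$. So $M_w^{-1/2}M_SM_w^{-1/2}$ has $r\le6p/L$ eigenvalues below $1/2$, and $M_S^{-1}$ is at most $2M_w^{-1}$ plus a positive semidefinite matrix of rank $r$. Since $F\cap J_L(R)=\emptyset$, the matrix $P=(a_ia_jb_i^\top M_S^{-1}b_j)_{i,j\in F}$ satisfies
\[
P\preceq P_1+P_2,\qquad P_1,P_2\succeq0,\qquad (P_1)_{ii}\le2t^2/L,\qquad\operatorname{rank}P_2\le r .
\]

Let $v$ minimize
\[
\norm{v-z_F}_P^2+\frac{8t^2}{L}\sum_{i\in F}v_i(1-v_i)
\quad\text{over } v\in[0,1]^F,\ \ \lfloor\one^\top z_F\rfloor\le\one^\top v\le\lceil\one^\top z_F\rceil .
\]
Comparison with $v=z_F$ gives $\norm{v-z_F}_P^2\le4mt^2/L$. Let $F'$ be the set of fractional entries of $v$. Put $\iota=1$ if $\one^\top v$ is an integer, and $\iota=0$ otherwise. The second-order condition gives $P\succeq(8t^2/L)\mathbf I$ on a subspace of $\RR^{F'}$ of codimension at most $\iota$. The same then holds for $P_1$ on a subspace of codimension at most $r+\iota$. Taking traces gives $|F'|\le\frac43(r+\iota)$. A vector with integer sum cannot have exactly one fractional entry, so $F'=\emptyset$ if $r=0$. In all cases $|F'|\le3r$.

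Let $\omega=S\cup\{i:v_i>0\}$. Then
\[
M_\omega(f_\omega-f_z)=\sum_{i\in F}(v_i-z_i)a_ib_i+\sum_{i\in F'}(1-v_i)a_ib_i .
\]
Since $M_\omega\succeq M_S$ and $F'\subseteq\omega$, we get $\norm{f_\omega-f_z}_{M_\omega}\le\norm{v-z_F}_P+t\sqrt{|F'|}$. By \eqref{eq:square},
\[
h(\omega)=h(z)+\vartheta^2(|\omega|-\one^\top z)-\norm{f_\omega-f_z}_{M_\omega}^2 .
\]
As $c$ is affine between consecutive integers, $c(|\omega|)\le c(\one^\top z)+\vartheta^2(|\omega|-\one^\top z)+t^2|F'|$. Hence $W(z)-W(\omega)\le8mt^2/L+3t^2|F'|\le62t^2p/L$.
\end{proof}

\section{Level Based BnB Algorithm}\label{sec:bnb}
\subsection{Branching and Bounding}
\begin{algo}[for \eqref{Q}]\label{alg1}\leavevmode
\begin{enumerate}[nosep]
\item Compute $(f^*,\theta)$ and $R$. Sort the assets by increasing level $\ell_R(i)$.
\item A node of depth $j$ fixes the entries of $z$ for the first $j$ assets to binary values. Its bound is the maximum of $W$ over the remaining entries in $[0,1]$.
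\item Starting from the root, repeatedly extract the open node with the largest bound. Return it if its depth is $N$, and otherwise open its two children.
\end{enumerate}
\end{algo}

Some open node always contains an optimal support. Every extracted node therefore has bound at least $W^*$, and the output is optimal. To count the extracted nodes, we attach to each of them a nearly optimal support with few small positions.

\begin{lemma}\label{lem:witness}
There is an absolute constant $C_0$ with the following property. Consider an extracted node with fixed set $Q$, whose last fixed asset has level $L$. Then some support $\omega$ agrees with the node on $Q$ and satisfies $W(\omega)\ge W^*-\epsilon_{L/2}$. If $x$ is its portfolio and $Y=\{i\in\omega\cap Q:|x_i|<s/2\}$, then
\begin{equation}\label{eq:Y}
|Y|\le C_0m,\qquad\prod_{i\in Y}\ell_R(i)\le e^{C_0p}.
\end{equation}
\end{lemma}
\begin{proof}
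Since $J_{L/2}(R)\subseteq Q\subseteq J_L(R)$, Proposition~\ref{prop:gap} provides $\omega$. For $1/2\le L'\le L/2$, let $Y'=Y\setminus J_{L'}(R)$ and lower the entries of $\omega$ on $Y'$ to $1/2$. Keeping $x$ fixed in \eqref{eq:h} shows that $h$ falls by at most $s^2|Y'|/4$, while $c$ falls by at least $s^2|Y'|/2$. The new point is binary on $J_{L'}(R)$, so Proposition~\ref{prop:gap} gives $s^2|Y'|/4\le2\epsilon_{L'}$. The case $L'=1/2$ bounds $|Y|$. Finally,
\[
\sum_{i\in Y}\log_2\ell_R(i)=\sum_{1\le L'\le L/2}|Y\setminus J_{L'}(R)|\le Cp.\qedhere
\]
\end{proof}

\subsection{Near Ties}
A \emph{box} on a set $I$ is a product $\Sigma=\prod_{i\in I}\{\sigma_i^-,\sigma_i^+\}$, with $\sigma_i^-<\sigma_i^+$ in $\{-1,0,1\}$. A family of sign vectors \emph{shatters} $\Sigma$ if every element of $\Sigma$ is the restriction of a member of the family. We allow $I=\emptyset$. The following is the multivalued form of Pajor's lemma \cite{Paj,Nat}.

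\begin{lemma}\label{lem:pajor}
A family $\mathcal S\subseteq\{-1,0,1\}^Q$ shatters at least $|\mathcal S|$ boxes.
\end{lemma}
\begin{proof}
Use induction on $|Q|$, and split $\mathcal S$ into three families according to one coordinate. A box on the other coordinates that is shattered by exactly $j\ge1$ of them gives $1+\binom j2\ge j$ boxes shattered by $\mathcal S$.
\end{proof}

Fix a grid value $\theta$, a level $L$, disjoint sets $I$ and $Y$, and a box $\Sigma$ on $I$. Let $\cE=\cE(\theta,L,I,Y,\Sigma)$ be the set of $y$ for which the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item The algorithm selects $\theta$, we have $I\subseteq J_L(R)$, and \eqref{eq:Y} holds.
\item Every $\sigma\in\Sigma$ has a \emph{witness}. This is a support $\omega\supseteq Y$ with $W(\omega)\ge W^*-\epsilon_{L/2}$ and $\omega\cap I=\{i:\sigma_i\ne0\}$, whose portfolio satisfies $\sigma_ix_i\ge s/2$ on $\omega\cap I$ and $|x_i|<s/2$ on $Y$.
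\end{enumerate}
Group the extracted nodes of a given depth by their set $Y$ from Lemma~\ref{lem:witness}. Within a group, the sign vectors of the portfolios on $Q\setminus Y$ are distinct. Lemma~\ref{lem:pajor} therefore gives
\begin{equation}\label{eq:count}
\EE\,\#\{\text{extracted nodes}\}\le1+N\sum_{\theta,L,I,Y,\Sigma}\PP(\cE(\theta,L,I,Y,\Sigma)),
\end{equation}
where $1\le L<2N$. We first show that each event is thin in the coordinates $I$.

\begin{lemma}\label{lem:thin}
Let $d=|I|$ and fix the entries of $y$ outside $I$. The set of $y_I$ with $y\in\cE$ has volume at most $(4\epsilon_{L/2}/s)^d/d!$.
\end{lemma}
\begin{proof}
Let $y,y'\in\cE$ agree outside $I$. At $y$, take the witness that uses $\sigma_i^+$ where $y_i'>y_i$ and $\sigma_i^-$ elsewhere. At $y'$, take the witness for the opposite choices. Let $x$ and $x'$ be their portfolios. By \eqref{eq:h},
\begin{align*}
W^*(y')&\ge W^*(y)-\epsilon_{L/2}+2(y'-y)^\top x,\\
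W^*(y)&\ge W^*(y')-\epsilon_{L/2}-2(y'-y)^\top x' .
\end{align*}
Adding these gives $s\norm{y'-y}_1\le2(y'-y)^\top(x-x')\le2\epsilon_{L/2}$. The set thus lies in an $\ell_1$ ball of radius $2\epsilon_{L/2}/s$.
\end{proof}

A union bound over all $I$ and $Y$ would lose a power of $N$ for each of their elements. Instead we charge $\cE$ to nearby data, in which these assets lie above the threshold. The next lemma limits how often the same data can be charged.

For $A\subseteq\II_N$, let $\cC_L(A)$ consist of the pairs $(I,Y)$ of disjoint subsets of $A$ with $|Y|\le C_0m$ for which some $A'\subseteq A\setminus(I\cup Y)$ satisfies
\[
|A\setminus A'|\le|I|+|Y|+32p,\qquad I\subseteq J_L(A'),\qquad\prod_{i\in Y}\ell_{A'}(i)\le e^{C_0p}.
\]

\begin{lemma}\label{lem:pairs}
For every $A$, at most $e^{C(p+d)}(mL+d)^d/d!$ pairs in $\cC_L(A)$ have $|I|=d$.
\end{lemma}
\begin{proof}
Let $Z$ and $n_L$ be as in Lemma~\ref{lem:sample}. For each pair, the event $Z\subseteq A'$ has probability at least $e^{-C(p+d)}$. On this event, $I\subseteq J_L(Z)\cap(A\setminus Z)$, $Y\subseteq A\setminus Z$, and $\prod_{i\in Y}(12\ell_Z(i)^2)^{-1}\ge e^{-Cp}$. The number of pairs is therefore at most
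\[
e^{C(p+d)}\,\EE\Bigl[\frac{n_L^d}{d!}\exp\Bigl(\sum_{L'\ge1}\frac{n_{L'}}{12L'^2}\Bigr)\Bigr].
\]
We apply the Cauchy--Schwarz inequality. The weights $1/(2L')$ sum to one, so convexity and Lemma~\ref{lem:sample} give
\[
\EE\exp\Bigl(\sum_{L'}\frac{n_{L'}}{6L'^2}\Bigr)\le\sup_{L'}\EE e^{n_{L'}/(3L')}\le e^{3m}.
\]
For $d\ge1$ and $\lambda=3(mL+d)/d$, we have $n_L^{2d}\le(2d\lambda)^{2d}e^{n_L/\lambda}$ and $\EE e^{n_L/\lambda}\le e^{3d}$. Hence $\EE n_L^{2d}\le(C(mL+d))^{2d}$.
\end{proof}

\subsection{Expected Number of Nodes}
Changing $y$ moves $f^*$, and with it all the residuals. To avoid this, we average over $f$ with a Gibbs weight, as in the exponential mechanism \cite{MT}. This device is used only in the analysis.

Fix a grid value $\theta$, and write $U_y(f)=U(f,\theta)$ and $\psi(a)=(a^2-\theta^2)_+$. Let $\pi_y$ be the probability density proportional to $e^{-U_y/\kappa}$. Let $\PP_\theta$ be the law of $(y,f)$ when $y\sim\mathcal N(\mu,\mathbf I)$ and $f\sim\pi_y$, and put
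\[
A(y,f)=\{i:(y_i-b_i^\top f)^2\ge\theta^2+2\}.
\]

\begin{proposition}\label{prop:charge}
If $y\sim\mathcal N(\mu,\mathbf I)$ and $d=|I|$, then
\[
\PP(\cE)\le e^{C(p+d)}\,\frac{(\sqrt\kappa\,\epsilon_{L/2}/s)^d}{d!}\;\PP_\theta\bigl((I,Y)\in\cC_L(A(y,f))\bigr).
\]
\end{proposition}
\begin{proof}
Let $G=I\cup Y$, let $\varphi$ be the density of $y_G$, and let $K(y)=\{f:U_y(f)\le\min U_y+m\}$. In Steps 1--4 we fix $y\in\cE$ and $f\in K(y)$, and write $a_i=a_i(f)$.

\textbf{Step 1: The residuals on $G$.} By \eqref{eq:root}, the right side of \eqref{eq:slack} is at most $5p$ for every witness $\omega$. Its first term is at least $\sum_{i\in\omega}(a_i-x_i)^2$. Some witness contains $G$, and it gives
\begin{equation}\label{eq:res}
\sum_{i\in G}(\theta^2-a_i^2)_+\le5p,\qquad\sum_{i\in Y}a_i^2\le|Y|s^2+10p\le Cp .
\end{equation}
Some witness has $\sigma_ia_i\le0$ for all $i\in I$. If $\sigma_i\ne0$, then $a_i^2\le(a_i-x_i)^2$. If $\sigma_i=0$, then $(a_i^2-\theta^2)_+$ appears in \eqref{eq:slack}. Hence $\sum_{i\in I}a_i^2\le dt^2+5p$. With $\rho_i=\max\{|a_i|,\sqrt{\theta^2+2}\}$, we obtain $\sum_{i\in G}\rho_i^2\le C\kappa(m+d)$.

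\textbf{Step 2: Moving $G$ above the threshold.} Let $\mathcal B$ be the set of $y'$ that agree with $y$ outside $G$ and satisfy
\[
y_i'=b_i^\top f+u_i,\qquad\rho_i\le|u_i|\le\rho_i+1/\rho_i\qquad(i\in G).
\]
For $|u|\ge|a|$ and every real $\nu$,
\[
e^{-(u-\nu)^2/2}+e^{-(u+\nu)^2/2}\ge e^{-(u^2-a^2)/2}\,e^{-(a-\nu)^2/2}.
\]
Here $u_i^2-a_i^2\le(\theta^2-a_i^2)_++5$. Also $\rho_i\le\sqrt\kappa\,e^{\rho_i^2/\kappa}$ and $\kappa^{|Y|}\le e^{Cp}$. Step~1 therefore gives
\begin{equation}\label{eq:mass}
\int_{\mathcal B}\varphi(y_G')\,dy_G'\ge e^{-C(p+d)}\kappa^{-d/2}\varphi(y_G).
\end{equation}

\textbf{Step 3: The weight of $f$ after the move.} Let $y'\in\mathcal B$. Let $U_0$ be $U_y$ without its terms for $i\in G$. For $f'\in\RR^m$, put $\bar f=(f+f')/2$ and $a_i'=y_i'-b_i^\top f'$. For $i\in G$ we have $a_i(\bar f)=(a_i-u_i/2)+a_i'/2$, and so
\[
2\psi(a_i(\bar f))\le4(a_i-u_i/2)^2+\psi(a_i')+\theta^2 .
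\]
Since $U_0$ is convex, $2U_y(\bar f)\le U_0(f)+U_{y'}(f')+C\kappa(m+d)$. Moreover, $U_{y'}(f)\le U_0(f)+C\kappa(m+d)$ and $U_0(f)\le U^*+m$. Together these give
\[
U_{y'}(f')-U_{y'}(f)\ge2(U_y(\bar f)-U^*)-C\kappa(m+d).
\]
By convexity, $\vol\{U_y\le U^*+j\kappa m\}\le(j\kappa)^m\vol K(y)$ for $j\ge1$. Therefore
\begin{equation}\label{eq:gibbs}
\begin{aligned}
\frac1{\pi_{y'}(f)}&=\int e^{-(U_{y'}(f')-U_{y'}(f))/\kappa}\,df'\\
&\le e^{C(m+d)}\sum_{j\ge1}e^{-2(j-1)m}(2j\kappa)^m\vol K(y)\le e^{C(p+d)}\vol K(y).
\end{aligned}
\end{equation}

\textbf{Step 4: The pair is counted after the move.} Let $y'\in\mathcal B$ and $A=A(y',f)$, so that $G\subseteq A$. Consider $i\in A\setminus(G\cup R)$. It has $a_i^2\ge\theta^2+2$ and $a_i(f^*)^2<\theta^2+1$. The two residuals thus differ by at least $\delta=(8\kappa)^{-1/2}$, and $\psi''=2$ within distance $\delta/2$ of $a_i$. Hence
\[
\psi(a_i)+\psi(a_i(f^*))-2\psi\Bigl(\frac{a_i+a_i(f^*)}2\Bigr)\ge\int_0^{\delta/2}2u\,du=\frac1{32\kappa}.
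\]
The left side is nonnegative for all assets, and its sum over them is at most $U_y(f)-U^*\le m$. So $|A\setminus(G\cup R)|\le32p$. The set $A'=(A\cap R)\setminus G$ is contained in $R$. Condition (i) and monotonicity now show that $(I,Y)\in\cC_L(A)$.

\textbf{Step 5: Integration.} Fix the entries of $y$ outside $G$, and let $\cE_f=\{y_G:y\in\cE,\ f\in K(y)\}$. The conditional probability of $\cE$ equals
\[
\int_{\RR^m}\int_{\cE_f}\frac{\varphi(y_G)}{\vol K(y)}\,dy_G\,df .
\]
By \eqref{eq:mass}, \eqref{eq:gibbs} and Step~4, the integrand is at most
\[
e^{C(p+d)}\kappa^{d/2}\int\varphi(y_G')\,\pi_{y'}(f)\,\mathbf 1\{(I,Y)\in\cC_L(A(y',f))\}\,dy_G',
\]
which does not depend on $y_G$. By \eqref{eq:res}, on $\cE_f$ the vector $y_Y$ lies in a fixed ball of radius $\sqrt{Cp}$. In any dimension, a ball of radius $\rho$ has volume at most $e^{\pi\rho^2}$. With Lemma~\ref{lem:thin}, this gives $\vol\cE_f\le e^{Cp}(4\epsilon_{L/2}/s)^d/d!$. Integrating over $f$ and the remaining entries of $y$ completes the proof.
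\end{proof}

\begin{theorem}\label{thm:Q}
Let $B$ and $\mu$ be arbitrary, and let $y\sim\mathcal N(\mu,\mathbf I)$. Algorithm~\ref{alg1} solves \eqref{Q} with expected work at most $N^Ce^{Cm(1+t^2)}$.
\end{theorem}
\begin{proof}
Fix $\theta$ and $L$. There are $3^d$ boxes on a set of size $d$. Since $t\le32s$, we have $\sqrt\kappa\,\epsilon_{L/2}/s\le C\min\{p,\kappa p/L\}$. Also, $\min\{p,\kappa p/L\}(mL+d)\le p^2+pd$. Proposition~\ref{prop:charge} and Lemma~\ref{lem:pairs} therefore give
\[
\sum_{I,Y,\Sigma}\PP(\cE)\le e^{Cp}\sum_{d\ge0}\frac{C^d(p^2+pd)^d}{d!^2}
\le e^{Cp}\sum_{d\ge0}\Bigl(\frac{(Cp)^{2d}}{d!^2}+\frac{(Cp)^d}{d!}\Bigr)\le e^{Cp}.
\]
There are $O(N\log N)$ pairs $(\theta,L)$, so \eqref{eq:count} bounds the expected number of extracted nodes by $N^Ce^{Cp}$. Each of them costs at most two convex programs, and the first step of the algorithm costs $O(N)$.
\end{proof}

\begin{remark}\label{rem:aic}
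Consider Gaussian linear regression with known noise variance $\sigma^2$ and Gram matrix $\Psi+VV^\top$. Minimizing $\mathrm{RSS}(\omega)/\sigma^2+t^2|\omega|$ is the case $s=t$ of \eqref{Q}. In particular, the exact minimizer of Mallows' $C_p$, for which $t^2=2$, is found with expected work $N^C2^{Cm}$ for every true coefficient vector.
\end{remark}

\section{Analysis of \texorpdfstring{\eqref{P1} and \eqref{P2}}{P1 and P2}}\label{sec:P}
We now reduce \eqref{eq:Phi} to instances of \eqref{Q}. Recall $z^0$, $h_0$ and $\theta_0$ from Section~\ref{sec:def}.

\begin{algo}[for \eqref{eq:Phi}]\label{alg2}
Compute $z^0$. If $|\Phi(h_0)|\le16m$, enumerate the supports of size at most $\one^\top z^0+24m$. Otherwise let $t^2$ be the power of two in $[16\theta_0^2,32\theta_0^2)$, let $s=t/32$, and run Algorithm~\ref{alg1} for $k=0,\dots,N$. Return the best support found.
\end{algo}

\begin{theorem}\label{thm:main}
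Algorithm~\ref{alg2} yields a global minimizer of \eqref{P2}, and of \eqref{P1} whenever it is feasible. Under Assumption~\ref{ass}, for every $\tau>0$,
\[
\EE\bigl[\mathrm{work}\cdot\mathbf 1\{\hat\tau\le\tau\}\bigr]\le N^Ce^{Cm(1+\tau^2)} .
\]
The indicator can be omitted if $\tau^2=n\beta\bar H^4/\bar\ccr^2$ for \eqref{P1}, or $\tau^2=n\beta\bar H/T$ for \eqref{P2}, where $\bar H=\norm{\ccr^0}_{D^{-1}}+3\sqrt{N/n}$.
\end{theorem}
\begin{proof}
In this proof $p=m(1+\tau^2)$. Define the convex function $\Delta(h)=\Phi(h_0)+(h-h_0)/\theta_0^2-\Phi(h)$. By Remark~\ref{rem:kkt}, every support satisfies
\begin{equation}\label{eq:breg}
\Phi(h(\omega))-|\omega|\le\Phi(h_0)-\one^\top z^0-\Delta(h(\omega)).
\end{equation}
By Lemma~\ref{lem:vertex}, an optimal support $\omega^*$ has value at least $\Phi(h_0)-\one^\top z^0-2m$. Hence $\Delta(h(\omega^*))\le2m$.

\textbf{Case 1: $|\Phi(h_0)|>16m$.} Let $g(h)=\sqrt h-\gamma\sqrt n$ for \eqref{P1} and $g(h)=\sqrt h$ for \eqref{P2}. Consider the interval on which $g(h)/g(h_0)\in[1/2,2]$. Since $1/\Phi'$ is proportional to $\sqrt h\,g^3$ or to $\sqrt h$, it lies in $[\theta_0^2/16,16\theta_0^2]\subseteq[s^2,t^2]$ there. With $u=g(h)/g(h_0)$, the ratio $\Delta(h)/|\Phi(h_0)|$ is at least $u^{-2}+2u-3$ for \eqref{P1}, and it equals $(u-1)^2/2$ for \eqref{P2}. Thus $\Delta>2m$ at both endpoints.

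Replace $\Phi$ outside the interval by its tangent lines at the endpoints. Inequality \eqref{eq:breg} still holds, and the new $\Delta$ still exceeds $2m$ outside the interval. So the maximizers of \eqref{eq:Phi} do not change. Let $\omega$ solve \eqref{Q} with $k=|\omega^*|$, so that $h(\omega)-h(\omega^*)\ge c(|\omega|)$. All slopes of the modified $\Phi$ lie in $[t^{-2},s^{-2}]$, and hence $\Phi(h(\omega))-\Phi(h(\omega^*))\ge|\omega|-k$. Thus $\omega$ is optimal.

The value of $t$ depends on the data, so we show that it has few likely values. Comparing $z^0$ with $\one$ for the original $\Phi$ gives $0\le\Phi(h(\one))-\Phi(h_0)\le N$. So either $16m<|\Phi(h_0)|\le2N$, or $g(h_0)$ is within a factor two of $g(h(\one))$. Now $\sqrt{h(\one)}$ is the norm of a Gaussian vector with identity covariance. Its density is a mixture of $\chi$ densities and is at most one. It lies within $3\sqrt N$ of $\sqrt n\,\norm{\ccr^0}_{D^{-1}}$ except with probability $e^{-2N}$.

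Outside an event of probability $2^{1-N}$, a positive $g(h(\one))$ therefore lies in a fixed interval of length $6\sqrt N$ and exceeds $2^{-N}$. Then $t$ belongs to a deterministic set of $O(N)$ values. If $\hat\tau\le\tau$, only values with $t^2\le64\tau^2$ occur. We sum the bound of Theorem~\ref{thm:Q}, applied conditionally on $\eta$, over these values and over $k$. The exceptional event contributes at most $N^C$, because the work never exceeds $N^C2^N$.

\textbf{Case 2: $|\Phi(h_0)|\le16m$.} For \eqref{P1} we have $\Phi<0$, so $|\omega^*|\le\one^\top z^0+18m$. For \eqref{P2} we have $\Delta(h)=(\Phi(h)-\Phi(h_0))^2/(2\Phi(h_0))$, so $|\omega^*|\le\Phi(h(\omega^*))\le24m$. The enumeration is therefore correct. It is expensive only when this case is unlikely, as we now show.

If $\hat\tau\le\tau$, then $h_0\le16p$. Let $\vartheta$ be the least number of the form $2^j/8$, $j\ge0$, with $\vartheta\ge\theta_0$. By Remark~\ref{rem:kkt}, $\one^\top z^0\le16p/\theta_0^2$, and at most $q=16p/\vartheta^2$ of the residuals $a_i(f_{z^0})$ exceed $\vartheta$ in absolute value. For fixed $\vartheta$, and with $\alpha=\PP(|\xi_1|>\vartheta)$, the probability that some $f$ has the last property is at most
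\begin{equation}\label{eq:fit}
\binom N{\le q}\binom N{\le m}2^m(1-\alpha)^{N-q-m}.
\end{equation}
Indeed, choose the exceptional assets, and take a minimal face of the polyhedron on which the others satisfy $|a_i(f)|\le\vartheta$. At most $m$ tight constraints determine $b_i^\top f$ for all nonexceptional $i$. Given these constraints and $\eta$, each remaining one holds independently with probability at most $1-\alpha$.

If $\vartheta=1/8$, then $1-\alpha\le1/8$, and $2^N$ times \eqref{eq:fit} is at most $e^{Cp}$. Otherwise $\vartheta\le2\theta_0\le3\tau$, and we enumerate supports of size at most $q'=4q+24m$. Since $\binom N{\le j}\le(3/\alpha)^je^{\alpha N/3}$, the number of these supports times \eqref{eq:fit} is at most $(C/\alpha)^{q'+q+m}$. This is at most $e^{Cp}$, because $\log(C/\alpha)\le C\vartheta^2$. Summing over the $O(\log(2+\tau))$ values of $\vartheta$ proves the bound.

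For the last statement, $H_0\le\sqrt{h(\one)/n}\le\bar H$ except with probability $e^{-2N}$, and the work never exceeds $N^C2^N$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We use the randomized gap exponential time hypothesis (Gap-ETH) \cite{Din,MR}. It asserts that there are $\delta,\zeta\in(0,1)$ with the following property. No randomized algorithm running in time $O(2^{\zeta M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment falsifies at least $\delta M$ clauses.

In the next theorem, time is measured in the bit model. All data other than $\ccr$ are rational, and an algorithm may read $\ccr$ to any precision.

\begin{theorem}\label{thm:lower}
Assume Gap-ETH. There are $c_0,\tau_0>0$ such that the following holds for each fixed $\tau\ge\tau_0$ and for each of \eqref{P1} and \eqref{P2}. No algorithm finds the support of a global minimizer in all markets satisfying Assumption~\ref{ass} with
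\[
\EE\bigl[\mathrm{time}\cdot\mathbf 1\{\hat\tau\le\tau\}\bigr]\le\mathrm{poly}(\text{input size})\,e^{c_0m\tau^2}.
\]
\end{theorem}
\begin{proof}
We first encode a formula as a linear system, following the idea of \cite{ABSS}. Split its clauses into $q=\lceil M/\ell\rceil$ groups of at most $\ell$ clauses, where $\ell\ge2$ is fixed and $M$ is large. For each group, introduce one unknown for every satisfying assignment of its variables. Require that the unknowns of each group sum to one. For every variable, require that all groups containing it give the same total weight to the assignments that make it true.

Let $v_0$ be the right side and $v_1,v_2,\dots$ the columns, of which there are at most $q8^\ell$. If the formula is satisfiable, then $v_0$ is a sum of $q$ columns. Conversely, suppose that $v_0$ is spanned by at most $(1+\delta/2)q$ columns. Then all but at most $\delta q/2$ groups use exactly one assignment. These assignments are consistent, and they leave fewer than $\delta M$ clauses unsatisfied.

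There will be one asset for each $v_i$, including $v_0$. Let $m=2q$, and let $\Pi$ have $m$ rows and independent uniform entries in $\{1,\dots,4^N\}$. By the Schwartz--Zippel lemma, with probability at least $1-m2^{-N}$ it preserves the independence of every independent set of at most $m$ of the $v_i$. Fix a rational $\varepsilon>0$ that is small in terms of $\delta$. Take
\[
n=1,\quad\Psi=\mathbf I,\quad b_0=\Lambda\Pi v_0,\quad b_i=\Lambda^2\Pi v_i\ (i\ge1),\quad\ccr^0=\nu e_0,\quad\nu=\lceil\varepsilon^{-1}\sqrt{30q\ell}\,\rceil .
\]

Let $h^0$ be the function \eqref{eq:h} with $y=\ccr^0$. Taking $f=0$ shows that $h^0\le\nu^2$. For a sufficiently large integer $\Lambda$ of polynomial bit size, two further facts hold.
\begin{enumerate}[label=(\alph*)]
\item If $\omega$ consists of asset $0$ and $q$ columns that sum to $v_0$, then $h^0(\omega)\ge(1-\varepsilon)^2\nu^2$. To see this, use $x_0=\nu$ and $x_i=-\nu/\Lambda$ in \eqref{eq:h}.
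\item If $|\omega|<m$ and the columns in $\omega\setminus\{0\}$ do not span $v_0$, then $h^0(\omega)\le\varepsilon^2\nu^2$. To see this, use the shortest $f$ with $b_0^\top f=\nu$ that is orthogonal to the other loadings in $\omega$.
\end{enumerate}

We have $\EE(\xi_i^2-10\ell)_+\le4e^{-5\ell}$. By Markov's inequality, with probability at least $0.8$ both $\norm\eta^2\le20q$ and $\sum_i(\xi_i^2-10\ell)_+\le q$ hold. Since $\sqrt{h(z)}$ is a seminorm in $y$, on this event every $z$ satisfies
\begin{equation}\label{eq:noise}
\bigl|\sqrt{h(z)}-\sqrt{h^0(z)}\bigr|\le\Bigl(\norm\eta^2+\sum_iz_i\xi_i^2\Bigr)^{1/2}\le\varepsilon\nu\,(1+\one^\top z/q).
\end{equation}
Set $\gamma=\varepsilon\nu$. Choose the other parameters so that $\Phi(h)=-q\nu^2/(\sqrt h-\gamma)_+^2$ for \eqref{P1} and $\Phi(h)=2q\sqrt h/\nu$ for \eqref{P2}.

Suppose the formula is satisfiable. By \eqref{eq:noise}, the support in (a) has value at least $-2q-O(\varepsilon q)$ for \eqref{P1}, and at least $q-O(\varepsilon q)$ for \eqref{P2}. In the latter case it also beats $x=0$. Again by \eqref{eq:noise}, every $z$ with at least this value satisfies
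\[
\one^\top z\le(1+O(\varepsilon))q,\qquad\nu/3\le\sqrt{h(z)}\le2\nu .
\]
For $z=z^0$, this gives $\hat\tau^2\le16\nu^2/q\le C_1\ell$, where $C_1$ depends only on $\delta$. For an optimal support, it shows together with (b) and \eqref{eq:noise} that the support has at most $(1+\delta/2)q$ elements and that its columns span $v_0$.

Now let $\ell=\lfloor\tau^2/C_1\rfloor$. Sample $\ccr$, and run the supposed algorithm for ten times its bound. Accept if it returns at most $(1+\delta/2)q$ columns that span $v_0$. A satisfiable formula is accepted with probability at least $2/3$, and a formula of the other kind is never accepted. The running time is $\mathrm{poly}(M)\,e^{O(c_0C_1M)}$, which contradicts Gap-ETH for small $c_0$.
\end{proof}

\begin{remark}
The bounds used in \cite{SAP,AYSP} cannot give Theorem~\ref{thm:main}, whatever the branching rule. For selected assets $S$ and undecided assets $P$, they evaluate $\Phi(h(S\cup P))-|S|$, and the pruning rule of \cite{AYSP} lowers this by one. Take \eqref{P2} with $D=\mathbf I$, $\ccr^0=0$, $n=1$, $\Phi(h)=\sqrt{Nh}$ and small $\gamma$. With probability tending to one, $\hat\tau\le2$, and the optimum of \eqref{eq:Phi} is at most $\frac12N+\frac12\sum_i(y_i^2-2)_+\le0.65N$. For a small constant $\varepsilon$, every node of depth at most $\varepsilon N$ has a bound above $0.8N$, again with probability tending to one. Exact search with these bounds thus visits $2^{\Omega(N)}$ nodes.
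\end{remark}

\section{Conclusion}\label{sec:end}
On estimated means, the difficulty of sparse robust portfolio selection is governed by the product of the number of factors and the squared implied threshold. The number of assets enters only polynomially, and neither the loadings nor the true means need any regularity. Under Gap-ETH, the exponential dependence on this product is unavoidable.

The constants in the proofs are large, and we have not tested the algorithm numerically. The analysis assumes a known covariance matrix with exact factor structure and, like \cite{AYSP}, permits short positions. Natural next questions concern hard cardinality constraints, long-only portfolios and correlated specific risks.

\begin{thebibliography}{99}\small
\bibitem{AYSP} D. Akkaya, E. C. Yayla, B. \c{S}en, and M. \c{C}. P{\i}nar. Sparsity regularized and robust mean variance portfolio selection under ellipsoidal uncertainty. arXiv:2609.11749, 2026.
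\bibitem{ABSS} S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.}, 54, 1997.
\bibitem{AdE} A. Askari, A. d'Aspremont, and L. El Ghaoui. Approximation bounds for sparse programs. \emph{SIAM J. Math. Data Sci.}, 4, 2022.
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{BC} D. Bertsimas and R. Cory-Wright. A scalable algorithm for sparse portfolio selection. \emph{INFORMS J. Comput.}, 34, 2022.
\bibitem{BFGK} A. Bhathena, S. Fattahi, A. G\'omez, and S. K\"u\c{c}\"ukyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103, 2026.
\bibitem{Bol} B. Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 16, 1965.
\bibitem{BDHT} S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. \emph{Math. Program.}, 197, 2023.
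\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem{Coh} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.
\bibitem{DDM} S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in poly$(n)$-time. \emph{Math. Program.}, 200, 2023.
\bibitem{Din} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{FaG} S. Fattahi and A. G\'omez. Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492, 2026.
\bibitem{FG} A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0--1 mixed integer programs. \emph{Math. Program.}, 106, 2006.
\bibitem{FT} Z. F\"uredi and Zs. Tuza. Hypergraphs without a large star. \emph{Discrete Math.}, 55, 1985.
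\bibitem{GI} D. Goldfarb and G. Iyengar. Robust portfolio selection problems. \emph{Math. Oper. Res.}, 28, 2003.
\bibitem{Gon} D. Gondauri. Structural complexity of one-factor sparse portfolio selection: Exact algorithms, parameterized hardness, and restricted circuit lower bounds. arXiv:2609.17626, 2026.
\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{Proc. ICALP}, 2017.
\bibitem{Mar} H. Markowitz. Portfolio selection. \emph{J. Finance}, 7, 1952.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{Proc. FOCS}, 2007.
\bibitem{Nat} B. K. Natarajan. On learning sets and functions. \emph{Mach. Learn.}, 4, 1989.
\bibitem{Paj} A. Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem{Pin} M. \c{C}. P{\i}nar. On robust mean-variance portfolios. \emph{Optimization}, 65, 2016.
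\bibitem{SAP} B. \c{S}en, D. Akkaya, and M. \c{C}.\ P{\i}nar. Sparsity penalized mean--variance portfolio selection: analysis and computation. \emph{Math. Program.}, 2025.
\bibitem{Wada} N. Wada, S. Ikeda, Y. Takano, and J. Gotoh. Safe screening rules for portfolio optimization with linear and cardinality constraints. arXiv:2608.01871, 2026.
\bibitem{YL} S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.
\end{thebibliography}
\end{document}
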